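# The Log Link Hides No Polynomial Interaction from a Count Regression Forest

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy trees examine one predictor at a time, so they can miss a variable that acts only through interactions. We ask whether this can happen in count regression, where the mean is the exponential of a predictor function. For independent covariates with positive densities on an interval, we prove that it cannot happen for any polynomial predictor: every variable in the polynomial has a nonconstant marginal mean on every box. Poisson and Negative Binomial deviance forests are therefore uniformly consistent over sparse polynomial models in high dimensions, without additivity, monotonicity, heredity, or sufficient impurity decrease. For trees stopped by a minimum deviance gain, we also find exact worst-case convergence exponents. With $s$ active variables and product interactions of any order, the error exponent is $1/(2s)$ when all $p$ predictors compete at each node. It improves to the oracle value $1/(s+2)$ when candidates are drawn in random batches of size $o(p)$. For quadratic models, the two exponents are $1/(4s)$ and $1/\max(8,s+2)$.

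**Keywords:** count regression; Random Forest; log link; pure interactions; feature subsampling

**MSC:** 62G08; 62J12; 14P10

## 1. Introduction

Counts in genomics, insurance, and ecology are usually modeled by a mean $\mu=e^f$, with interactions entered as products of covariates in $f$. When there are thousands of covariates, the possible products are too many to list. Random Forests [1] are attractive here because they need no such list.

A tree, however, finds a variable only through its marginal mean in the current node. For the regression function $x_1x_2$ on $[-1,1]^2$, both marginal means are constant. Such pure interactions are a known weakness of forests [2]. With binary covariates they can force sample sizes exponential in the dimension [3].

Existing guarantees exclude the difficulty by assumption. Scornet et al. [4] and the main results of Klusowski and Tian [5] concern additive models, and Wager and Walther [6] require a monotone signal. Chi et al. [7] and Mazumder and Wang [8] assume *sufficient impurity decrease* (SID): in every box, some split removes a fixed fraction of the variance of the regression function. Xu et al. [9] obtain near-minimax pointwise rates under SID and further structural conditions. Bourel [10] treats deviance criteria within a general Bregman framework. Outside the tree literature, hidden variables are exposed by transforming the response, for example by squaring it [11,12].

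Our question comes from Olaniran et al. [13], who study Poisson and Negative Binomial (NB) deviance forests for $\mu=e^f$. Their argument for an oracle rate with $\mathrm{mtry}=o(p)$ takes every active variable to have a positive population gain. For Lipschitz $f$ this is false (Remark 1). Yet the usual counterexample disappears under their link, since $e^{x_1x_2}$ has marginal mean $\sinh(x_1)/x_1$. Polynomial main effects can flatten this marginal to arbitrarily high order (Lemma 5). *Can any polynomial flatten it completely, and how much does a forest lose on the polynomials that come closest?*

We answer both parts. Theorem 1 shows that no polynomial can hide a variable. Theorem 2 and Proposition 1 deduce uniform high-dimensional consistency for a class on which SID fails. Theorems 3–5 give matching upper and lower exponents for multilinear and quadratic models.

## 2. Mathematical Foundation

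### 2.1. Model Specification and Splitting Criteria

#### 2.1.1. Assumptions

We observe $n$ independent copies of $(\mathbf X,Y)\in[-1,1]^p\times\mathbb N_0$, where $p$ may grow with $n$. The unknown active set $\mathcal S$ has fixed size $s\ge2$, and we label it $\{1,\dots,s\}$.

- **(A1) Design.** The active coordinates are independent, with fixed continuous positive densities on $[-1,1]$. The other coordinates have continuous marginal distributions and are jointly independent of $\mathbf X_{\mathcal S}$.
- **(A2) Response.** $\mathbb E[Y\mid\mathbf X]=\mu(\mathbf X)=\exp f(\mathbf X_{\mathcal S})$ and $\mathbb E[e^{Y/M_1}\mid\mathbf X]\le2$.
- **(A3) Predictor.** $f$ lies in a subclass $\mathcal F$ of $\mathcal P_D$, the polynomials of total degree at most $D$ with $|f|\le M$ on $[-1,1]^s$.

Poisson and NB responses satisfy (A2). We write $\mathcal M\subset\mathcal P_s$ for the multilinear polynomials, which have degree at most one in each variable.

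Positive constants $c,C$ may change from line to line. They depend only on $s,D,M,M_1$, the class $\mathcal F$, and the active densities. All limits are uniform over the distributions allowed by (A1)–(A3).

#### 2.1.2. Deviance Gain

Let $V(u)=u+u^2/\theta$. The Poisson forest uses $\theta=\infty$. As in [13], the NB forest uses the intercept-only maximum likelihood estimate $\hat\theta\in(0,\infty]$. Suppose a cut divides a node with mean $\bar Y$ into children with sizes $N_L,N_R$ and means $\bar Y_L,\bar Y_R$. Its gain is

$$
\Delta=2\sum_{i\in\{L,R\}}N_i\int_{\bar Y}^{\bar Y_i}\frac{\bar Y_i-u}{V(u)}\,du .
$$

Put $Q=\sum_iN_i(\bar Y_i-\bar Y)^2$. Since $V$ is increasing, $V(u)\ge u$, and $a\log(a/b)-a+b\le(a-b)^2/b$, we have

$$
\frac{Q}{V(\max_i\bar Y_i)}\le\Delta\le\frac{Q}{V(\min_i\bar Y_i)},\qquad \Delta\le\frac{2Q}{\bar Y}.\tag{1}
$$

#### 2.1.3. Forest Construction

Choose a threshold $\lambda$ such that

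$$
\lambda/\log^3(np)\to\infty,\qquad \tau:=\lambda/n\to0 .
$$

A coordinate is *eligible* at a node if its best cut has gain at least $\lambda$.

**Algorithm 1 (Deviance forest with a minimum gain).** Grow a fixed number $B$ of trees on bootstrap samples. At each node:

1. Order the $p$ coordinates uniformly at random and divide them into batches of size $\mathrm{mtry}$, the last possibly smaller.
2. Make the best cut in the first batch that contains an eligible coordinate.
3. If no coordinate is eligible, declare a leaf and predict its mean response.

The forest $\hat\mu$ is the average of the trees.

The criterion, dispersion estimate, and averaging are those of [13]. The threshold and the repeated drawing of candidates are not. They follow the stopping rule studied in [9] and the guess-and-check idea of [6]. Proposition 1 treats the node-size rule of [13], with a single draw per node.

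### 2.2. Can an Interaction Hide Behind the Log Link?

We use two published facts. The first follows from the Remez inequality of Brudnyi and Ganzburg [14]. If $q\not\equiv0$ has degree at most $D$ on $[-1,1]^d$, then

$$
\operatorname{vol}\{|q|\le u\}\le C_{d,D}\,(u/\|q\|_\infty)^{1/D}\qquad(u>0).\tag{2}
$$

The second is that a semialgebraic function of one variable is either eventually zero or asymptotic to $at^\alpha$ as $t\to\infty$, with $a\ne0$ and $\alpha\in\mathbb Q$ [15].

**Theorem 1 (No hidden variables).** *Let $F(t,\mathbf y)$ be a real polynomial with $\partial_tF\not\equiv0$. Let $w$ be a density on $[-1,1]^d$ bounded away from zero and infinity. Then*

$$
G(t)=\int_{[-1,1]^d}e^{F(t,\mathbf y)}w(\mathbf y)\,d\mathbf y
$$

*is not constant on any interval.*

**Proof.** The function $G$ is entire, so if it is constant on an interval, it is a positive constant on $\mathbb R$. Assume this. Constants in this proof may depend on $F$ and $w$.

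If $F(t,\mathbf y)-F(t,\mathbf 0)$ does not involve $t$, then $G$ is a multiple of $e^{F(t,\mathbf 0)}$, which is not constant. Hence some nonconstant monomial in $\mathbf y$ has a coefficient that is a nonconstant polynomial in $t$. Put

$$
U(t)=\max_{\mathbf y}F(t,\mathbf y),\qquad R(t)=U(t)-\min_{\mathbf y}F(t,\mathbf y).
$$

Equivalence of norms on polynomials modulo constants gives $ct\le R(t)\le Ct^D$ for large $t$, where $D=\deg F$.

The same equivalence gives $|\nabla_{\mathbf y}F|\le CR$. Thus $F\ge U-1$ on a set of volume at least $cR^{-d}$, and $G\ge ce^UR^{-d}$. In the other direction, (2) gives

$$
G\le Ce^{U}\int_0^\infty e^{-u}\operatorname{vol}\{U-F\le u\}\,du\le Ce^UR^{-1/D}.
$$

Since $G$ is constant, these bounds force

$$
D^{-1}\log t-C\le U(t)\le dD\log t+C
$$

for large $t$. But $U$ is semialgebraic by the Tarski–Seidenberg theorem, so it cannot grow logarithmically. ∎

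In particular, the only copula density that is the exponential of a polynomial is the constant $1$.

**Remark 1 (Role of the hypotheses).** Both marginal means are constant in each of the following cases.

- *Another link:* $f=x_1x_2$, uniform design, identity or logistic link.
- *A non-polynomial predictor:* $f=\cos\pi(x_1-x_2)$, uniform design.
- *Binary covariates:* $f=x_1x_2$, uniform design on $\{\pm1\}^2$.
- *Unbounded covariates:* standard normal design, with $e^f$ the likelihood ratio of a correlated standard bivariate normal law. Here $f$ is quadratic.
- *Dependent covariates:* $f=2x_1x_2$, design density proportional to $e^{-x_1x_2}$ on $[-1,1]^2$.

A forest needs a version of Theorem 1 that is uniform over polynomials and boxes.

**Definition 1 (Marginal range and influence).** For a box $A$ with sides $I_j$, let $v(A)=\mathbb P(\mathbf X\in A)$ and $\mu_A=\mathbb E[\mu(\mathbf X)\mid\mathbf X\in A]$, with $\mu_A=1$ if $v(A)=0$. For $v(A)>0$ and $j\in\mathcal S$, put

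$$
h_j=\mathbb P(X_j\in I_j),\qquad g_j(t)=\mathbb E[\mu(\mathbf X)\mid X_j=t,\ \mathbf X\in A],
$$

$$
\omega_j=\sup_{I_j}g_j-\inf_{I_j}g_j,\qquad \varepsilon_j=h_j\sup_A|\partial_jf| .
$$

Write $\omega(A)=\max_j\omega_j$ and $\varepsilon(A)=\max_j\varepsilon_j$. The *score* of a cut whose left child has conditional probability $\pi$ is $\sigma=\sqrt{\pi(1-\pi)}\,|\mu_L-\mu_R|$.

Each $h_j$ is comparable to the length of $I_j$, and $\varepsilon_j$ increases with the box. Cuts on inactive coordinates have score zero. For $j\in\mathcal S$, with $b_j=\|\partial_jf\|_\infty\le C$,

$$
\sigma\le\sqrt{\pi(1-\pi)}\,\omega_j,\qquad \omega_j\le C\varepsilon_j\le Cb_jh_j.\tag{3}
$$

**Lemma 1 (Uniform visibility).** *There is an integer $K\ge2$ such that, for all $f\in\mathcal P_D$, all boxes, and all $j\in\mathcal S$:*

*(a) $\omega_j\ge c\,\varepsilon_j^K$;*

*(b) $h_j\sup_{I_j}|g_j'|\le C\omega_j$;*

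*(c) for each $\kappa\in(0,1/2)$, some cut on $j$ with $\pi\in[\kappa,1-\kappa]$ has $\sigma\ge c_\kappa\omega_j$.*

**Proof.** Map the active sides affinely onto $[-1,1]$. Call coordinate $j$ by $t$ and the others by $\mathbf y$. Then $f=\sum_{i=0}^Dc_i(\mathbf y)t^i$ with uniformly bounded coefficients. The conditional density of $\mathbf y$ lies in a fixed weak-* compact set $\mathcal W$ of densities with values in $[c,C]$.

Let $\rho=\max_{i\ge1}\|c_i\|_\infty^{1/i}$, which is at most a constant $\rho_0\ge1$. We may assume $\rho>0$. The polynomial $F(u,\mathbf y)=f(u/\rho,\mathbf y)$ belongs to the compact set

$$
\mathcal K=\Big\{\textstyle\sum_iC_i(\mathbf y)u^i:\ \deg\le D,\ \|C_0\|_\infty\le M,\ \max_{i\ge1}\|C_i\|_\infty=1\Big\}.
$$

Expand $\int e^Fw\,d\mathbf y=\sum_ra_ru^r$. Each $a_r$ is continuous on $\mathcal K\times\mathcal W$. By Theorem 1, the open sets $\{a_r\ne0\}$, $r\ge1$, cover this compact space. Hence $\max_{1\le r\le K}|a_r|\ge c$ for some fixed $K\ge2$. Cauchy's estimate gives $|a_r|\le C(2\rho_0)^{-r}$ for all $r$.

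Now $g_j(t)=\sum_ra_r\rho^rt^r$. Set

$$
\Gamma=\max_{1\le r\le K}|a_r|\rho^r\ge c(\rho/\rho_0)^K .
$$

For $r>K$ we have $|a_r|\rho^r\le C2^{-r}(\rho/\rho_0)^K\le C2^{-r}\Gamma$. So $(g_j-g_j(0))/\Gamma$ lies in the family of series $\sum_{r\ge1}\alpha_rt^r$ with $|\alpha_r|\le C2^{-r}$ and $\max_{r\le K}|\alpha_r|=1$. This family is compact in $C^1[-1,1]$ and consists of nonconstant analytic functions. Therefore $\omega_j\asymp\Gamma$ and $|g_j'|\le C\Gamma$ in the rescaled variable. Since $\varepsilon_j\le C\rho$, parts (a) and (b) follow.

For (c), the cuts with $\pi\in[\kappa,1-\kappa]$ fill an interval of length at least $c_\kappa$. By the same compactness, $g_j$ varies by at least $c_\kappa\Gamma$ there. The derivative bound then gives a subinterval of length $c_\kappa$ on which $g_j-\mu_A$ has constant sign and modulus at least $c_\kappa\Gamma$. At one endpoint $z$ of this subinterval,

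$$
c_\kappa\Gamma\le\big|\mathbb E[(g_j(X_j)-\mu_A)\mathbf 1\{X_j\le z\}\mid \mathbf X\in A]\big|=\pi(1-\pi)|\mu_L-\mu_R|\le\sigma. \qquad ∎
$$

**Definition 2 (Visibility exponent).** A number $k\ge2$ is a *visibility exponent* for $\mathcal F$ if there are $c,\varepsilon_0>0$ such that $\omega_j\ge c\varepsilon_j^k$ for all $f\in\mathcal F$, all $j\in\mathcal S$, and all boxes with $\varepsilon(A)\le\varepsilon_0$.

By Lemma 1 such a $k$ exists, and we fix one. Applying Lemma 1(a) to the boxes with $\varepsilon(A)>\varepsilon_0$ gives

$$
\omega(A)\ge c\,\varepsilon(A)^k\quad\text{for every box.}\tag{4}
$$

This inequality replaces SID, which fails in our class. For $f=x_1x_2$ and a uniform design on $[-h,h]^2$, the variance of $\mu$ has order $h^4$, while every cut has $\sigma^2=O(h^8)$.

**Lemma 2 (Two explicit exponents).** *The class $\mathcal M$ has visibility exponent $2$. If the active coordinates are uniform, $\mathcal P_2$ has visibility exponent $4$.*

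**Proof.** Rescale as above. For $f=c_0(\mathbf y)+tc_1(\mathbf y)$, we have $g_j''=\int c_1^2e^fw\ge c\|c_1\|_\infty^2$. A second difference gives $\omega_j\ge c\varepsilon_j^2$.

For quadratic $f$ and a uniform design,

$$
\log g_j(t)=\beta_0+\beta_1t+\beta_2t^2+\log\int e^{c_0(\mathbf y)+t\,\xi\cdot\mathbf y}\,d\mathbf y,\qquad \varepsilon_j\le C(|\beta_1|+|\beta_2|+|\xi|).
$$

The fourth derivative of $\log g_j$ is the fourth cumulant of $\xi\cdot\mathbf y$ under the density proportional to $e^{f(t,\cdot)}$. Under the uniform density, this cumulant is $-\frac2{15}\sum_l\xi_l^4\le-c|\xi|^4$. The tilt changes it by at most $C\varepsilon_0|\xi|^4$. For small $\varepsilon_0$, a fourth difference therefore gives $\omega_j\ge c|\xi|^4$.

This settles the case $|\beta_1|+|\beta_2|\le4\sqrt s\,|\xi|$. Otherwise, the polynomial part of $\log g_j$ varies by at least $|\beta_1|+|\beta_2|$ and the last term by at most $2\sqrt s\,|\xi|$. Then $\omega_j\ge c\varepsilon_j$. ∎

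### 2.3. Theoretical Properties

#### 2.3.1. Behavior of the Empirical Splits

The next lemma is a bootstrap version, for counts, of standard concentration results [6,9]. Write $N_R$ and $\bar Y_R$ for the bootstrap count and mean in a box $R$. For a cut of $A$, put $Z=\sqrt{nv(A)}\,\sigma$.

**Lemma 3 (Uniform concentration).** *Let $r=r_n\ge2$ and $\ell=r\log(np)$. With probability tending to one, $\hat\theta\ge c$ and*

$$
\big|\sqrt{N_R}-\sqrt{nv(R)}\big|+\sqrt{N_R}\,|\bar Y_R-\mu_R|\le C\ell^{3/2}\tag{5}
$$

*for every tree and every box $R$ restricting at most $r$ coordinates. On this event, let $A$ restrict at most $r-1$ coordinates, with $nv(A)/\ell^3\to\infty$. Every cut of $A$ with nonempty children satisfies*

$$
|\sqrt Q-Z|\le C\ell^{3/2},\qquad \sqrt\Delta\le C(Z+\ell^{3/2}).\tag{6}
$$

*If $\pi$ is bounded away from $0$ and $1$, then the children are nonempty and*

$$
\sqrt\Delta\ge cZ-C\ell^{3/2}.\tag{7}
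$$

**Proof.** First take the at most $e^{C\ell}$ boxes whose endpoints are marginal quantiles of orders $i/n$. By Bernstein's inequality, the count and response total in each deviate from their means by at most $C(\sqrt{nv\ell}+\ell)$. Also $\max_iY_i\le C\ell$.

Given the data, each bootstrap sum has terms bounded by $C\ell$ and variance at most $C\ell(nv+\ell)$. A second application of Bernstein's inequality gives

$$
|N_R-nv|+|N_R\bar Y_R-nv\mu_R|\le C(\ell\sqrt{nv}+\ell^2).
$$

Any box lies between two grid boxes, possibly empty, whose probabilities differ by at most $2r/n$. As $Y\ge0$, the bound extends to all boxes.

It implies $|\sqrt{N_R}-\sqrt{nv}|\le C\ell$ and $N_R|\bar Y_R-\mu_R|\le C(\ell\sqrt{N_R}+\ell^2)$. This proves (5) when $N_R\ge\ell^2$. For smaller $N_R$, multiply the last inequality by $|\bar Y_R-\mu_R|\le C\ell$.

Let $n_+$ be the number of positive responses in the original sample and $\bar y$ its mean. The profile score for $\theta$ is

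$$
\sum_i\sum_{0\le q<Y_i}\frac1{\theta+q}-n\log\Big(1+\frac{\bar y}\theta\Big)\ge\frac{n_+}\theta-n\sqrt{\bar y/\theta}.
$$

Hence $\hat\theta\ge(n_+/n)^2/\bar y$. This is bounded below with probability tending to one, since $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge c$.

Finally, $\sqrt Q$ and $Z$ are the minima over $a$ of the Euclidean norms of

$$
\big(\sqrt{N_i}(\bar Y_i-a)\big)_{i=L,R}\quad\text{and}\quad\big(\sqrt{nv_i}(\mu_i-a)\big)_{i=L,R}.
$$

Both minimizers equal $\mu_A+o(1)$. For bounded $a$, the vectors differ by at most $C\ell^{3/2}$ by (5). Together with (1), this gives (6). For balanced cuts, (5) shows that both child means are bounded, so (1) also gives (7). ∎

For Algorithm 1 we take $r=s+1$, so that $\ell^{3/2}=o(\sqrt\lambda)$. We work on the event of Lemma 3 with $n$ large.

**Lemma 4 (Splits of Algorithm 1).** *Every node $A$ restricts only active coordinates and has $v=\prod_jh_j\ge c\tau$. There is a constant $\gamma\in(0,1/2)$ such that:*

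*(a) an eligible coordinate $j$ is active, satisfies $v\omega_j^2\ge c\tau$, and has its best cut at $\pi\in[\gamma,1-\gamma]$;*

*(b) every active coordinate with $v\omega_j^2\ge C\tau$ is eligible;*

*(c) if $\mathrm{mtry}=p$, the chosen coordinate has $\omega_j\ge c\,\omega(A)$;*

*(d) if $j$ is eligible, $h_j=o(1)$, and $g_j'$ is a nonzero constant times $1+o(1)$ on $I_j$, then its best cut has $\pi=1/2+o(1)$;*

*(e) $|\bar Y_A-\mu(\mathbf x)|\le C\big(\varepsilon(A)+\sqrt{\tau/v}\big)$ for all $\mathbf x\in A$.*

**Proof.** We argue by induction from the root. Consider the best cut on an eligible coordinate. Since $\Delta\ge\lambda$, (6) gives $\sqrt\Delta\le CZ$, so the coordinate is active. Comparing with the cut from Lemma 1(c), and using (3) and (7), we obtain

$$
c\,nv\,\omega_j^2\le\Delta\le C\,nv\,\pi(1-\pi)\,\omega_j^2.\tag{8}
$$

This proves (a), and the same comparison cut proves (b). Both children have probability at least $\gamma v\ge c\tau$, because $\omega_j\le e^M$. The constants in Lemma 3 require only $nv/\ell^3\to\infty$, so they do not deteriorate along the induction.

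Part (c) follows from (8) for eligible competitors, and from (a) and (b) for ineligible ones. Part (e) follows from (5).

For (d), the density of $X_j$ is asymptotically constant on $I_j$. Hence $|\mu_L-\mu_R|=(1+o(1))\omega_j/2$ for every cut. For $\pi\in[\gamma,1-\gamma]$, both sample means equal $\mu_A+o(1)$ and $Z\ge c\sqrt\lambda$. By (1) and (6), uniformly in $\theta$,

$$
\Delta=(1+o(1))\frac{nv\,\omega_j^2}{4V(\mu_A)}\,\pi(1-\pi).
$$

The maximizer therefore tends to $1/2$. ∎

#### 2.3.2. Consistency and Variable Importance

The deviance importance of a variable is the total gain of its splits, averaged over the trees.

**Theorem 2 (Uniform consistency for every mtry).** *Let $a_0=(2/3)^s/(2k)$. For any $\mathrm{mtry}$, with probability tending to one,*

$$
\sup_{\mathbf x}|\hat\mu(\mathbf x)-\mu(\mathbf x)|\le C\tau^{a_0}.
$$

*On the same event, every inactive variable has importance zero, and every variable with $b_j\ge C\tau^{a_0}$ has importance at least $\lambda$.*

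**Proof.** Fix a leaf $A$. List the coordinates split on its path as $j_1,j_2,\dots$, in the order of their last splits. Let $v_i=h_{j_1}\cdots h_{j_i}$, with the sides measured in $A$, and let $v_0=1$.

The node where $j_i$ was last split has probability at most $v_i/\gamma$, and there $\omega_{j_i}\le Ch_{j_i}$. Lemma 4(a) gives $v_ih_{j_i}^2\ge c\tau$, that is,

$$
\tau/v_i\le C(\tau/v_{i-1})^{2/3}.
$$

Thus $\tau/v(A)\le C\tau^{(2/3)^s}$. No coordinate is eligible in $A$, so (4) and Lemma 4(b) give $\varepsilon(A)^{2k}\le C\tau/v(A)$. Lemma 4(e) now yields the bound for each tree, and hence for their average.

Inactive coordinates are never split. By Markov's polynomial inequality, $\mu$ varies by at least $cb_j$ along some line in direction $j$. A tree that never splits on $j$ is constant on that line, which contradicts the bound when $b_j\ge C\tau^{a_0}$. ∎

From now on, $\mathbf X$ denotes an independent test point. The next result shows that consistency does not depend on the threshold or on redrawing. It enforces the split balance assumed in [13].

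**Proposition 1 (Stopping by node size).** *Fix $\gamma_0\in(0,1/2)$. At each node with at least $n_{\min}$ observations, draw $\mathrm{mtry}$ coordinates once, and make their best cut among those leaving a fraction at least $\gamma_0$ on each side. If*

$$
\frac{n_{\min}}{(\log n\,\log(np))^3}\to\infty\quad\text{and}\quad\frac{\mathrm{mtry}}p\log\frac n{n_{\min}}\to\infty,
$$

*then $\hat\mu(\mathbf X)-\mu(\mathbf X)\to0$ in probability, uniformly over $\mathcal P_D$.*

**Proof.** The depth is at most $C\log n$, so we use Lemma 3 with $r\asymp\log n$. Every node has $nv=(1+o(1))N\gg\ell^3$. Thus the allowed cuts have $\pi\in[\gamma_0/2,1-\gamma_0/2]$. They include all cuts with $\pi\in[\kappa,1-\kappa]$, for a fixed $\kappa\in(\gamma_0,1/2)$. Every leaf has depth at least $L=\lfloor c\log(n/n_{\min})\rfloor$.

Fix $u>0$. At each node on the path of $\mathbf X$, a given maximizer of $\omega_j$ is drawn with conditional probability $\mathrm{mtry}/p$. Suppose it is drawn and $\varepsilon(A)\ge u$. By Lemma 1 and (7), the winning gain is at least $c\,nv\,u^{2K}$. By (3) and (6), the winner is an active coordinate with $h_j\ge cu^K$. The cut multiplies $h_j$ by at most $1-\gamma_0/2$, so this can happen at most $C_u$ times on a path.

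The probability that the leaf has $\varepsilon(A)\ge u$ is therefore at most $\mathbb P\{\mathrm{Bin}(L,\mathrm{mtry}/p)\le C_u\}+o(1)$, which tends to zero. Otherwise, (5) bounds the error of the tree by $Cu+o(1)$. ∎

#### 2.3.3. Rates with and without Feature Subsampling

We return to Algorithm 1. Put $\delta(\mathbf x)=\min_{j:\,b_j>0}|\partial_jf(\mathbf x)|/b_j$, with $\delta=1$ for constant $f$. By (2) and Markov's polynomial inequality,

$$
\mathbb P\{\delta(\mathbf X)\le u\}\le Cu^{1/D},\qquad \|\partial_i\partial_jf\|_\infty\le C\min(b_i,b_j).\tag{9}
$$

**Theorem 3 (Rate without subsampling).** *Let $\mathrm{mtry}=p$. With probability tending to one, for all $\mathbf x$,*

$$
|\hat\mu(\mathbf x)-\mu(\mathbf x)|\le C\big(\tau/\delta(\mathbf x)^2\big)^{1/(ks)}.
$$

*In particular, $\hat\mu(\mathbf X)-\mu(\mathbf X)=O_P(\tau^{1/(ks)})$.*

**Proof.** Call a box *flat* if $\omega(A)<c_1\varepsilon(A)$, for a small constant $c_1$.

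*Step 1: a flat box has two long sides.* Choose $i$ with $\varepsilon(A)=h_i\beta$, where $\beta=\sup_A|\partial_if|$. Suppose $\sum_{j\ne i}h_j\|\partial_i\partial_jf\|_\infty\le c\beta$ with $c$ small. Take a slice $x_i=t_0$ on which the supremum is attained. On this slice, $\partial_if$ has constant sign and modulus at least $\beta/2$. Hence $|g_i'(t_0)|\ge c\beta$, and Lemma 1(b) gives $\omega_i\ge c\varepsilon(A)$. We choose $c_1$ below this last constant.

By (9), a flat box therefore has $i\ne j$ with $h_ih_j\min(b_i,b_j)\ge c\varepsilon(A)$. If it contains $\mathbf x$, then also $\varepsilon(A)\ge\delta(\mathbf x)\max(h_ib_i,h_jb_j)$. Consequently,

$$
\min(h_i,h_j)\ge c\max\{\varepsilon(A),\delta(\mathbf x)\}.\tag{10}
$$

*Step 2: the sides of a leaf.* Let $A$ be the leaf containing $\mathbf x$, and put

$$
u=\max\{\varepsilon(A),\sqrt{\tau/v(A)}\}\le C .
$$

The error of the tree is at most $Cu$. Every strict ancestor $A'$ has $\varepsilon(A')\ge cu$, by monotonicity and by Lemma 4(a) at the parent of $A$.

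By (3) and Lemma 4(a,c), the side cut at $A'$ retains probability at least $c\,\omega(A')$. This is at least $cu^k$ by (4), and at least $cu$ if $A'$ is not flat. So all active sides of $A$ have $h_j\ge cu^k$.

Moreover, two of them have $h_j\ge cu$. This is immediate if no strict ancestor is flat. Otherwise, apply (10) to the last flat strict ancestor. Its own cut costs at most a factor $\gamma$, and all later cuts leave sides of at least $cu$. Thus $v(A)\ge cu^{2+k(s-2)}$.

*Step 3: the stopping rule.* If $u=\sqrt{\tau/v(A)}$, or if $A$ is not flat, then Lemma 4(b) gives $v(A)u^2\le C\tau$. Since $k\ge2$, we get $u^{ks}\le Cu^{4+k(s-2)}\le C\tau$.

In the remaining case, $A$ is flat and $u=\varepsilon(A)$. Then (10) gives $v(A)\ge c\,\delta(\mathbf x)^2u^{k(s-2)}$, while (4) and Lemma 4(b) give $v(A)u^{2k}\le C\tau$. Hence $u^{ks}\le C\tau/\delta(\mathbf x)^2$. ∎

**Theorem 4 (Rate with subsampling).** *Let $\mathrm{mtry}=o(p)$ and $a=\min\{1/(s+2),\,1/(2k)\}$. For every $\eta>0$,*

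$$
\mathbb P\{|\hat\mu(\mathbf X)-\mu(\mathbf X)|>\tau^{a-\eta}\}\to0 .
$$

**Proof.** Assume $\eta<a$. As $B$ is fixed, it suffices to treat one tree. Let $T=\log(1/\tau)$, and let $A_0\supset A_1\supset\cdots$ be the path of $\mathbf X$. By Lemma 4, its length is at most $CT$.

*Step 1: three likely events.* With probability tending to one:

1. $\delta(\mathbf X)\ge1/T$;
2. $v(A_d)\ge2^{-d}T^{-2}$ for all $d$;
3. a coordinate that is eligible at $L$ consecutive nodes is split at $L/s-o(T)$ or more of them.

The first event follows from (9). The second holds because there are at most $2^d$ nodes of depth $d$.

For the third, condition on the bootstrap sample, $\theta$, and $\mathbf X$. An eligible coordinate is chosen whenever it comes first among the eligible ones and shares its batch with none of them. Given the earlier path, this has probability at least $1/s-s\,\mathrm{mtry}/p$. The centered split counts are martingales with bounded increments and at most $CT$ steps. By Doob's inequality they stay within $T^{2/3}$ with probability tending to one.

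Assume these three events, and define

$$
J_1=\{j:b_j\ge\tau^{1/(2k)-\eta/2}\},\qquad J_2=\{j:b_j\ge\tau^{1/(2k)-2\eta/3}\}\subset J_1 .
$$

If the leaf $A$ was created by a cut on $l$, then (3) and Lemma 4(a) give $\sqrt{\tau/v(A)}\le Cb_lh_l(A)$. By Lemma 4(e), the error is therefore at most

$$
C\Big(\sqrt\tau+\max_jb_jh_j(A)\Big).\tag{11}
$$

Only the coordinates in $J_2$ need further work, so assume $J_2\ne\emptyset$. Fix a small $\alpha>0$ and put $d_0=\lfloor\alpha T\rfloor$. The constants below do not depend on $\alpha$.

*Step 2: the coordinates in $J_1$ are narrowed early.* At depths $d\le d_0$, we have $h_j\ge v\ge\gamma^{d_0}\ge\tau^{C\alpha}$.

Suppose $\varepsilon_j(A_d)>\varepsilon_0$ for some $j$. By Lemmas 1(a) and 4(b), $j$ is eligible at $A_d$ and at all its ancestors. Since $h_j(A_d)\ge c$, it has been split at most $C$ times. The third event then forces $d=o(T)$.

Suppose instead $\varepsilon(A_d)\le\varepsilon_0$. Every $j\in J_1$ has $\varepsilon_j\ge h_jb_j/T$, so

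$$
v\omega_j^2\ge c\,\tau^{1-k\eta+C\alpha}\,T^{-2k}\gg\tau
$$

for small $\alpha$. Thus all of $J_1$ is eligible.

In both cases the node is split, so the path reaches depth $d_0$. At depths between $d_0/2$ and $d_0$, only the second case occurs. The third event now gives $h_j(A_{d_0})\le\tau^{c\alpha}$ for all $j\in J_1$.

*Step 3: the coordinates in $J_2$ are then halved.* Let $j\in J_2$ and $d\ge d_0$. By (9), the variation of $\partial_jf$ on $A_d$ is at most

$$
C\sum_lh_l\min(b_j,b_l)\le Cb_j(\tau^{c\alpha}+\tau^{\eta/6})=o(|\partial_jf(\mathbf X)|).
$$

Also $f$ varies by $o(1)$ on $A_d$. Hence $g_j'=(1+o(1))\mu(\mathbf X)\,\partial_jf(\mathbf X)$ throughout $I_j$, and $\omega_j\ge cb_jh_j/T$. By Lemma 4(d), each cut on $j$ multiplies $h_j$ by at most $2^{-(1-\alpha)}$.

Let $d\ge d_0$ be the first depth at which $j$ is not eligible. The third event and the bound $d\le CT$ give $h_j(A_d)\le2^{-d/s}\tau^{-C\alpha}$. The second event then gives $v(A_d)\ge h_j^s\tau^{C\alpha}$. By Lemma 4(b), $v(A_d)(b_jh_j/T)^2\le C\tau$. Therefore

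$$
(b_jh_j)^{s+2}\le\tau^{1-C\alpha}\tag{12}
$$

at $A_d$, and hence at the leaf. Substituting in (11) and taking $\alpha$ small proves the theorem. ∎

## 3. Worst-Case Examples

In this section the active coordinates are uniform. We first construct interactions that are almost hidden.

**Lemma 5 (Nearly flat interactions).** *Let $k_0\ge2$ be even. For small $\zeta>0$, there is a polynomial $q_\zeta(x_1,x_2)=\zeta x_1x_2+O(\zeta^2)$, of degree at most $\max(2,k_0-2)$, such that both marginal means of $e^{q_\zeta}$ vary by $O(\zeta^{k_0})$. For $k_0=2$ it equals $\zeta x_1x_2$.*

**Proof.** Let $P(u)=\sum_ra_ru^r$, summed over even $r$ with $2\le r\le k_0-2$. Put

$$
q_\zeta=\zeta x_1x_2-P(\zeta x_1)-P(\zeta x_2).
$$

Let $\nu$ be the symmetric law on $[-1,1]$ with density proportional to $e^{-P(\zeta y)}$. We require each $r!\,a_r$ to equal the $r$th cumulant of $\nu$. At $\zeta=0$, the law $\nu$ does not depend on the coefficients. The implicit function theorem therefore gives a bounded solution for small $\zeta$.

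Up to a constant, the logarithm of either marginal mean is $\log\int e^{\zeta ty}\,d\nu(y)-P(\zeta t)$. Its Taylor terms of order below $k_0$ vanish. The remainder is uniformly $O(\zeta^{k_0})$, because $\nu$ is supported in $[-1,1]$. ∎

**Theorem 5 (Lower bounds).** *Let $(\mathcal F,k_0)$ be $(\mathcal M,2)$, or $(\mathcal P_D,\,2\lfloor D/2\rfloor+2)$ with $D\ge2$. In each case below there is, for all large $n$, some $f\in\mathcal F$ for which Algorithm 1 satisfies*

$$
\mathbb P\{|\hat\mu(\mathbf X)-\mu(\mathbf X)|\ge e_n\}\ge1/2:
$$

*(a) $\mathrm{mtry}=p$ and $e_n=c\tau^{1/(k_0s)}$;*

*(b) any $\mathrm{mtry}$ and $e_n=c\tau^{1/(2k_0)}$;*

*(c) $\mathrm{mtry}=o(p)$ and $e_n=\tau^{1/(s+2)+\eta}$, for any $\eta>0$.*

**Proof.** Let $\beta=M/(2s)$, and let $c_*$ be a small constant.

(a) Take $f=q_\zeta(x_1,x_2)+\beta\sum_{l=3}^sx_l$ with $\zeta=c_*\tau^{1/(k_0s)}$. In a node that does not restrict $x_1$ or $x_2$, the product form of $\mu$ gives $\omega_1,\omega_2\le C\zeta^{k_0}$ and $\omega_l\ge ch_l$ for $l\ge3$.

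Suppose such a node is split on $x_1$ or $x_2$. Lemma 4(c) gives $h_l\le C\zeta^{k_0}$ for all $l\ge3$. Lemma 4(a) then gives

$$
c\tau\le v\,\zeta^{2k_0}\le C\zeta^{k_0s}=Cc_*^{k_0s}\tau,
$$

which is false for small $c_*$. So $\hat\mu$ does not depend on $(x_1,x_2)$.

Given the other coordinates, $\mu$ equals $1+\zeta X_1X_2+O(\zeta^2)$ times a factor bounded below. Since $X_1X_2$ has a continuous distribution, $\mu$ lies within $c\zeta$ of any given number with probability at most $1/4$.

(b) Take $f=q_\zeta$ with $\zeta=c_*\tau^{1/(2k_0)}$. By Lemma 4(a), the root is a leaf. Conclude as in (a).

(c) Take $f=\beta\sum_{l\le s}x_l$ and fix a small $\eta'>0$. Call a leaf *regular* if all its active sides have $h_l\le\tau^{1/(s+2)-\eta'}$. By (12), with probability tending to one, $\mathbf X$ lies in a regular leaf of every tree.

The last cut above a regular leaf, say on $l$, gives $vh_l^2\ge c\tau$. Hence

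$$
h_1\ge H:=c\tau^{1/(s+2)+(s+1)\eta'} .
$$

A line in direction $x_1$ therefore meets at most $1/H$ regular leaves of each tree. On the part of the line where all $B$ leaves are regular, $\hat\mu$ takes at most $2B/H$ values. As $\partial_1\mu\ge c$, the error is below $H\tau^{\eta'}$ with probability at most $CB\tau^{\eta'}+o(1)$. Choose $\eta'<\eta/(s+2)$. ∎

Define the *worst-case exponent* of a class as the supremum of all $a$ such that $\mathbb P\{|\hat\mu(\mathbf X)-\mu(\mathbf X)|>\tau^a\}\to0$ uniformly over the class.

**Corollary 1 (Exact exponents).** *For uniform active coordinates, the Poisson and NB versions of Algorithm 1 have the following worst-case exponents.*

| Class | $\mathrm{mtry}=p$ | $\mathrm{mtry}=o(p)$ |
|---|---|---|
| Multilinear, $\mathcal M$ | $1/(2s)$ | $1/(s+2)$ |
| Quadratic, $\mathcal P_2$ | $1/(4s)$ | $1/\max(8,s+2)$ |

**Proof.** By Lemma 2, Theorems 3 and 4 apply with $k=k_0$ in both classes. Theorem 5 gives the matching lower bounds. ∎

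## 4. Discussion of Results

If $p$ grows polynomially in $n$ and $\lambda=\log^4(np)$, then $\tau=n^{-1+o(1)}$. The exponent $1/(s+2)$ then corresponds to a squared error of $n^{-2/(s+2)+o(1)}$, the oracle rate proposed in [13]. With $\mathrm{mtry}=o(p)$, including the default $\lfloor\log p\rfloor$ of that paper, Algorithm 1 attains this rate in probability over all multilinear models. Over quadratic models it does so exactly when $s\ge6$. This is a benchmark for piecewise constant fits, and an exhaustive parametric search can converge faster.

For $s\ge3$, feature subsampling strictly improves the exponent in both classes. Theorem 5(a) shows why. A fully greedy tree spends its sample on strong main effects, and reaches a weak interaction only in nodes too small to detect it. A randomized tree tries the interaction while the nodes are still large. This supports the finding of Liu and Mazumder [16] that randomization can reduce bias as well as variance.

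The visibility of interactions comes from the link rather than from the deviance. All our proofs also apply to squared-error splitting of the raw counts, for which $\Delta=Q$. On the scale of $\log\mu$, by contrast, $x_1x_2$ is hidden again. Unlike the approaches of [11,12], no transformation of the response has to be chosen.

## 5. Conclusions

Under a log link and design (A1), no polynomial interaction is invisible to one-variable splits. Deviance forests are therefore uniformly consistent on sparse polynomial count models. With a minimum-gain stopping rule, their worst-case exponents on multilinear and quadratic models are those of Corollary 1.

Three limitations remain. Independence of the active covariates cannot simply be dropped, as Remark 1 shows. The exact exponents concern error in probability with a fixed number of trees, not mean squared error. Finally, for $D\ge3$ the compactness argument gives no numerical value for the best visibility exponent of $\mathcal P_D$. Under a uniform design it is finite and at least $2\lfloor D/2\rfloor+2$, and its exact value is open.
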